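# The joint cost of noisy labels and negative samples for Gaussian halfspaces: a learner and matching statistical query bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distantly supervised relation extraction must recognize a rare relation from wrong labels. We ask how much data this takes, whichever loss function is used. In our model the features are standard Gaussian in $d$ dimensions and the relation is a halfspace of frequency $\rho$. The false-positive rate is at most $\eta$ and varies with the input by at most $\omega$. True positives are labeled at a rate that exceeds $\eta$ by a constant.

A linear program over univariate polynomials defines an integer $k^*$. For fixed, known parameters, a polynomial-time learner reaches any fixed F1 score below one with $\tilde O(d^{\max(1,k^*/2)})$ samples. Statistical query learners with polynomially many queries cannot improve this exponent.

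As $\rho\to0$, the integer $k^*$ passes from $k$ to $k+1$ at an explicit sharp threshold $\omega\asymp\rho(\ln(1/\rho))^{k/2}$. Between thresholds, for fixed $k^*$ and $\eta\ge\rho$, the learner uses $\tilde O(\eta d^{\max(1,k^*/2)}/\rho^2)$ samples. When $d$ is at least polylogarithmic in $1/\rho$, we match this up to logarithmic factors by lower bounds for statistical query learners and for predictors of low degree in the labels.

For uniform noise of constant rate, this raises the known lower bound from $\sqrt d/\rho^2$ to $\tilde\Omega(d/\rho^2)$. For Massart noise of constant rate, it identifies the exponent of $d$ as $(\frac12+o(1))\ln(1/\rho)$.

**Keywords:** Noisy label learning; Class imbalance; Distant supervision; Massart noise; Statistical queries

## 1. Introduction

Distantly supervised relation extraction (DSRE) takes its labels from a knowledge base. Many of these labels are wrong, and almost all entity pairs are negative samples for any given relation. Bounded losses were developed for the first difficulty (Ghosh et al., 2017; Zhang & Sabuncu, 2018), and reweighted losses for the second (Cui et al., 2019).

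Deng et al. (2021) treated the two together. They measured noise by a risk gap, measured imbalance by a turning value, and optimized a loss against both by linear programming. Their work raises the question of what any loss can achieve when both difficulties are present. It also points to a regime in which to ask this. Their median relation has frequency $1.67\times10^{-4}$, and their artificial noise creates false positives in numbers comparable to the true positives. The noise rate on negative samples is then small, but it is not small relative to the class.

We answer the question for a halfspace of frequency $\rho$ under Gaussian features. Here $\tilde O(d/\rho)$ samples suffice with unlimited computation, so the issue is efficient learning. Three cases have been studied.

- If the corrupted mass is a sufficiently small fraction of $\rho$, polynomial-time learning is possible (Diakonikolas et al., 2018).
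- For uniform noise of constant rate, Diakonikolas et al. (2023) gave an efficient learner with $\tilde O(d/\rho^2)$ samples. Their statistical query (SQ) and low-degree lower bounds are of order $\sqrt d/\rho^2$. Mazumdar et al. (2026) also study biased Gaussian halfspaces with label noise.
- For input-dependent noise bounded by a constant, called Massart noise, Diakonikolas et al. (2022) gave a $d^{O(\log(1/\rho))}$ algorithm and a $d^{\Omega(\log(1/\rho))}$ SQ lower bound.

These results leave open where linear sample size is lost and what the exponent is afterwards. We show that the deciding quantity is the *variation* of the false-positive rate, compared with $\rho$. For the Gaussian halfspace model, our contributions are the following.

(1) For every fixed choice of frequency and noise bounds, we find an exponent of $d$ that a polynomial-time learner attains and that SQ learners with polynomially many queries cannot improve. It is determined by a linear program (Theorem 1).

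(2) For small $\rho$, we locate each fixed jump of this exponent, including its leading constant. Between jumps, for $\eta\ge\rho$, our upper and lower bounds agree in $d$, $\rho$ and $\eta$ up to logarithmic factors (Theorem 2).

(3) As special cases, we close the $\sqrt d$ gap for uniform noise in the SQ and low-degree models, and we find the leading constant of the exponent for Massart noise.

Several tools come from earlier work. Hiding a direction by matching moments is due to Diakonikolas et al. (2017). Diakonikolas et al. (2022) used polynomial duality, flattened Hermite tensors and thin slabs for Massart noise. The rate $d^{k/2}$ for a fixed single-index law is due to Damian et al. (2024), and related spectral estimators appear in Damian et al. (2025) and Diakonikolas et al. (2025). Dudeja and Hsu (2021) found improved SQ bounds at odd orders for tensor PCA. Our low-degree proof uses the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025).

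Section 2 defines the model. Section 3 states the results and constructs the learner. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and definitions for a rare relation with noisy labels

**Relation extraction.** We consider one relation against all other labels. The input is $x\sim N(0,I_d)$ and the true label is $y=\mathbf 1\{w\cdot x\ge t\}$, where $w$ is an unknown unit vector and $t\ge0$.

**Class imbalance problem.** Let $\rho=\mathbb P[y=1]$ and $L=\ln(e/\rho)$. As $\rho\to0$, we have $t^2\sim2L$. A classifier $f:\mathbb R^d\to\{0,1\}$ is scored against the true labels by
$$\mathrm{F1}(f)=\frac{2\,\mathbb E[fy]}{\mathbb Ef+\rho}.$$
Always predicting 1 gives the trivial score $2\rho/(1+\rho)$.

**Noisy label problem.** The learner sees independent samples $(x,\tilde y)$ with $\tilde y\in\{0,1\}$. Let $q(x)=\mathbb P[\tilde y=1\mid x]$. We call $q$ *admissible* if
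$$\eta-\omega\le q(x)\le\eta\ \text{ when }y=0,\qquad \kappa\le q(x)\le1\ \text{ when }y=1. \tag{1}$$
Here $\eta>0$ and $0\le\omega\le\eta<\kappa\le1-\eta$, and we put $\gamma=\kappa-\eta$. The function $q$ is unknown and may depend on all coordinates. The numbers $\rho,\eta,\omega,\kappa$ are known. Uniform noise is admissible with $\omega=0$ and $\kappa=1-\eta$. Massart noise is the case $\omega=\eta$ and $\kappa=1-\eta$.

If each sample is relabeled 1 with probability $\frac12+\frac12(\tilde y-\frac{\eta+\kappa}2)$, the result has Massart margin $\gamma/2$. For constant $\gamma$, empirical risk minimization therefore reaches any fixed F1 score below one with $\tilde O(d/\rho)$ samples (Massart & Nédélec, 2006).

### 2.2. Notations for learners and Hermite expansions

An *SQ learner* adaptively submits functions $\chi(x,\tilde y)\in[0,1]$. If $p=\mathbb E\chi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ (Feldman et al., 2017). This is the accuracy that $n$ samples provide.

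A *predictor of label degree $D$* is a square-integrable real function of a test input $x_0$ and $n$ training samples that is a polynomial of degree at most $D$ in $\tilde y_1,\dots,\tilde y_n$. Its dependence on the inputs is unrestricted.

Let $z\sim N(0,1)$ have density $\varphi$ and orthonormal Hermite polynomials $h_j$. The symmetric tensors $H_j(x)$ satisfy $\langle u^{\otimes j},H_j(x)\rangle=h_j(u\cdot x)$ for unit $u$. For every tensor $S$ we have $\mathbb E\langle S,H_j\rangle^2\le\|S\|_F^2$, with equality if $S$ is symmetric.

Write $g_j$ for the degree-$j$ Hermite component of $g$. We use Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) in the forms
$$\|P\|_{2p}^2\le(2p-1)^{\deg P}\|P\|_2^2\quad(p\ge1),\qquad \sum_js^j\|g_j\|_2^2\le\|g\|_{1+s}^2\quad(0\le s\le1). \tag{2}$$
We write $\bar k=\max(2,k)$. The notation $\tilde O$ hides constants and powers of $\ln(ed/\rho)$, both of which may depend on the quantities declared fixed.

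## 3. The joint cost and the proposed learner

Section 3.1 introduces the integer that controls the problem, and Section 3.2 states the main theorems. Section 3.3 gives the lower bounds. Section 3.4 constructs the learner.

### 3.1. The hiding order

A *profile* is a function $q(z)$ of one variable that satisfies (1) with $y=\mathbf 1\{z\ge t\}$. Define
$$\Delta_k=\min_{\text{profiles }q}\Big(\sum_{j=1}^k\mathbb E[qh_j]^2\Big)^{1/2},\qquad k^*=\min\{k\ge1:\Delta_k>0\}.$$
We call $k^*$ the *hiding order*. A profile is *$k$-hidden* if $\mathbb E[qh_j]=0$ for $1\le j<k$.

**Lemma 1.** *The minimum defining $\Delta_k$ is attained, and $k^*$ is finite. In particular, a $k^*$-hidden profile exists. Put $c=\eta-\omega/2$. Then $\Delta_k>0$ if and only if some polynomial $P$ of degree at most $k$ with $\mathbb EP=0$ satisfies*
$$\mathbb E\big[\big((\kappa-c)P_+-(1-c)P_-\big)\mathbf 1\{z\ge t\}\big]-\frac\omega2\,\mathbb E\big[|P|\mathbf 1\{z<t\}\big]>0. \tag{3}$$

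For a rare relation this linear program can be solved asymptotically. Let $e_k$ be the minimum of $\mathbb E|P(z)|$ over monic polynomials of degree $k$ with mean zero. For example, $e_1=\sqrt{2/\pi}$ and $e_2=\sqrt{8/(\pi e)}$. Define the thresholds
$$\omega_0=0,\qquad \omega_k=\frac{2\gamma\rho\,t^k}{e_k}\quad(k\ge1).$$

**Definition 1.** Fix $k\ge1$ and $\delta,\gamma_0\in(0,1)$. The parameters lie in *window $k$* if $\rho$ is sufficiently small in terms of $k,\delta,\gamma_0$, and
$$\eta\ge\rho,\qquad\gamma\ge\gamma_0,\qquad(1+\delta)\omega_{k-1}\le\omega\le(1-\delta)\omega_k .$$

**Proposition 1.** *In window $k$ we have $k^*=k$ and $\Delta_k\ge c_k\delta\gamma\rho t^k$, where $c_k>0$ depends only on $k$. Moreover, some $k$-hidden profile takes values in $[b,1-b]$ with $b=\delta\eta/6$.*

Lemma 1 and Proposition 1 are proved in Appendix A. The next result, proved in Appendix B, treats larger variation.

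**Proposition 2.** *Let $\rho\to0$ with $\gamma$ bounded away from zero and $\omega=\rho^{\alpha+o(1)}$, where $0\le\alpha<1$. Then $k^*=(\theta+o(1))\ln(1/\rho)$, where $\theta\in(0,1]$ is the unique solution of*
$$\mathcal I(\theta):=2\int_{\sqrt\theta}^1\sqrt{u^2-\theta}\,du=\alpha .$$
*For constant $\omega>0$, this gives $k^*\sim\ln(1/\rho)$.*

### 3.2. The sample size bounds

**Theorem 1.** *Fix $\rho,\eta,\omega,\kappa$ and $\varepsilon\in(0,1)$. Let $k=k^*$ and $d\to\infty$.*

*(a) For every $w$ and every admissible $q$, Algorithm 1 returns a halfspace with $\mathrm{F1}\ge1-\varepsilon$ with probability at least $3/4$. It uses $\tilde O(d^{\bar k/2})$ samples and time polynomial in $d$.*

*(b) For every constant $A$ there is $c>0$ with the following property. Every SQ learner that makes at most $d^A$ queries to $\mathrm{VSTAT}(n)$, with $n\le c\,d^{\bar k/2}/(\ln d)^{3\bar k}$, has expected F1 score at most $2\rho/(1+\rho)+o(1)$ for some admissible instance and valid oracle.*

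The second theorem is uniform in the class frequency and the noise rate.

**Theorem 2.** *Fix $k,\delta,\gamma_0$ and $\varepsilon\in(0,1)$, and let the parameters lie in window $k$.*

*(a) For every $d$, the guarantee of Theorem 1(a) holds in time polynomial in $d$ and $1/\rho$, with sample size*
$$\tilde O\big(\eta\,d^{\bar k/2}/\rho^2\big).$$

*(b) There is $c=c(k,\delta,\gamma_0)>0$ with the following property. Let $D\ge2$ be even, let $d\ge16L^2D^2$, and let*
$$n\le\frac{c\,\eta\,d^{\bar k/2}}{\rho^2(LD)^{3\bar k}}.$$
*Then there is a distribution over admissible instances for which both of the following hold.*

- *Against a suitable valid oracle, every learner making $Q$ queries to $\mathrm{VSTAT}(n)$ has expected F1 score at most $2\rho+d^{-1/2}+Qe^{-D}$.*
- *Every predictor of label degree $D$ on $n$ samples has mean squared error at least $\rho(1-5\rho)$ for the true test label.*

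For comparison, the predictor that always outputs zero has mean squared error $\rho$.

### 3.3. Lower bounds that do not depend on the loss function

Let $q$ be a $k$-hidden profile and let $\nu=\mathbb Eq$. Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$, and give $x$ the noisy label 1 with probability $q(w\cdot x)$. Let $D\ge2$ be even and let $d\ge16L^2D^2$. With a sufficiently large absolute constant $C$, put
$$\sigma=\rho+\omega,\qquad N=\frac{d^{\bar k/2}}{\sigma^2(C\bar kLD^3)^{\bar k}}.$$

**Proposition 3.** *If $n\le\nu(1-\nu)N$, there is a valid $\mathrm{VSTAT}(n)$ oracle against which every learner making $Q$ queries has expected F1 score at most $2\rho/(1+\rho)+d^{-1/2}+Qe^{-D}$.*

**Proposition 4.** *Suppose that $q$ takes values in $[b,1-b]$ and that $n\le bN$. Let $y_0$ be the true label of an independent test input. Then every predictor $f$ of label degree $D$ satisfies $(\mathbb E[fy_0])^2\le5\rho^2\,\mathbb Ef^2$.*

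The proofs are in Appendices D and E, and use the estimates of Appendix C. Theorem 1(b) follows by taking an even $D\sim(A+1)\ln d$. For Theorem 2(b), use the profile of Proposition 1. It has $\nu(1-\nu)\ge b/2$ and $\sigma=O(\rho L^{k/2})$. Proposition 4 then gives $\mathbb E(f-y_0)^2\ge\rho-5\rho^2$.

Proposition 3 applies to network training. If the per-sample partial derivatives of a loss are bounded, each coordinate of the expected gradient is a rescaled query. Thus $T$ steps on a network with $W$ weights make $TW$ queries, for any architecture and any such loss.

The proof shows that, with probability at least $1-TWe^{-D}$, all these gradients can be replaced within tolerance by those of data whose labels are independent of the inputs. Deng et al. (2021, Assumption 1) postulate an initial stage in which the network learns nothing about the rare label. In the SQ model, below the stated sample size, that stage can last for the whole of training.

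### 3.4. Construction of the learner

Let $k=k^*$. In Theorem 1 take $\Delta=\Delta_k$. In Theorem 2 let $\Delta$ be the lower bound from Proposition 1. Put
$$B=\omega+\sqrt e\,\rho(2L)^{k/2},\qquad \Lambda=\eta+e\rho(2L)^k,\qquad m=\frac{\Delta}{3B}.$$
Let $\theta_0=\arccos m$ in Theorem 1 and $\theta_0=12/(\gamma t)$ in Theorem 2. Set
$$\theta_1=\frac{\varepsilon\gamma}{4(t+1)},\qquad \xi=\frac{\gamma\sin\theta_1\cos\theta_0}{4(t+1)},\qquad R=\Big\lceil\frac{70}{\gamma^2}\ln\frac{\sin\theta_0}{\sin\theta_1}\Big\rceil .$$

Let $X_j(x)$ be $H_j(x)$ arranged as a $d\times d^{j-1}$ matrix. For a unit vector $u$, an interval $I$ and a number $c$, define
$$\hat G(u,I,c)=\sum_i(\tilde y_i-c)\mathbf 1\{u\cdot x_i\in I\}\,x_i .$$
This is the negative gradient of the loss $-(\tilde y-c)\int_{-\infty}^{u\cdot x}\mathbf 1_I$, summed over the samples. Every step and every round below uses fresh samples.

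**Algorithm 1.**

1. For each $1\le j\le k$, form two independent sample averages $\hat T_j,\hat T_j'$ of $\tilde yX_j(x)$. Let $\hat M$ be the symmetric part of $\sum_j\hat T_j\hat T_j'^\top$. From an orthonormal eigenbasis of $\hat M$, list both signs of each vector whose eigenvalue is at least $\Delta^2/2$.
2. In the setting of Theorem 2 only, replace each listed $u$ by the direction of $\hat G(u,[mt,\infty),\eta)$.
3. Perform $R$ rounds. In each round, consider every $u$ listed at its start and every multiple $\theta'$ of $\xi$ in $[0,\theta_0]$. Let $I=[t/\cos\theta'-\xi,\ t/\cos\theta']$. Let $\hat g$ be the direction of the component of $\hat G(u,I,\frac{\eta+\kappa}2)$ orthogonal to $u$. Add the direction of $u+\frac\gamma5(\tan\theta')\hat g$ to the list.
4. Among the classifiers $f_u=\mathbf 1\{u\cdot x\ge t\}$ with $u$ listed, return one that maximizes the sample average of $(\tilde y-\frac{\eta+\kappa}2)f_u(x)$.

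Appendix F analyzes the algorithm and proves Theorems 1(a) and 2(a).

## 4. Examples

Table 1 specializes the results to standard noise models at fixed F1 accuracy.

**Table 1.** Sample sizes. The lower bounds are in the SQ model. Those in the first and third rows also hold for low label degree.

| Noise | Earlier bounds | This paper |
|---|---|---|
| Uniform, constant $\eta<1/2$, small $\rho$ | $\tilde O(d/\rho^2)$ and $\Omega(\sqrt d/\rho^2)$ | $\tilde\Theta(d/\rho^2)$ |
| Massart, constant $\eta<1/2$, fixed $\rho$ | $d^{\Theta(\log(1/\rho))}$ | $\tilde\Theta(d^{\max(1,k^*/2)})$, with $k^*\sim\ln(1/\rho)$ as $\rho\to0$ |
| Massart, $\eta=\omega$ in window $k$ | at most $d^{O(\log(1/\rho))}$ | $\tilde\Theta(d^{\max(1,k/2)}/\rho)$ |

The exponent first exceeds one at $\omega_2\sim\sqrt{2\pi e}\,\gamma\rho\ln(1/\rho)$. This threshold concerns the variation of the noise rate. For a rare relation, noise that is very close to uniform can therefore be much harder than uniform noise.

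The first threshold has an exact form. For $t>0$, taking $P(z)=\pm z$ in (3) shows that $k^*=1$ exactly when $\omega<\gamma/(e^{t^2/2}-1)$. At the median frequency $\rho=1.67\times10^{-4}$ reported by Deng et al. (2021), we have $t\approx3.59$, and this threshold is about $0.0016\gamma$. In our model, a variation of 0.2 percentage points in the false-positive rate can then remove all linear correlation between inputs and labels.

## 5. Conclusion and discussion

For Gaussian halfspaces, noise and imbalance interact in two ways. Within each window, the level of false positives multiplies the sample size by $\eta/\rho$. Their variation sets the exponent of the dimension, which rises in steps at explicit thresholds. Within the SQ model, no choice of loss or architecture removes either cost.

The lower bounds concern SQ learners and low-degree predictors. They do not cover every polynomial-time algorithm, and in particular they do not cover minibatch training in exact arithmetic. Algorithm 1 works with samples, and we do not claim that it can be simulated by $\mathrm{VSTAT}(n)$ at the same $n$.

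The constants in Theorem 1 may grow very quickly as $\rho\to0$. Proposition 2 therefore describes the exponent when $d\to\infty$ is taken first. We have not optimized the dependence on $\varepsilon$, and we report no experiments. Whether text representations show similar thresholds remains open.

## Appendix A

**Proof of Lemma 1.** The profiles form a convex, weakly compact subset of $L^2(\varphi)$. Hence the vectors $(\mathbb E[qh_j])_{j=1}^k$ form a compact convex set, and the minimum is attained.

If $\Delta_k=0$ for every $k$, compactness gives a profile orthogonal to all $h_j$ with $j\ge1$. Such a profile is constant, which contradicts $\eta<\kappa$.

By separation, $\Delta_k>0$ exactly when some mean-zero $P$ of degree at most $k$ has $\min_q\mathbb E[qP]>0$. Since $\mathbb E[qP]=\mathbb E[(q-c)P]$, pointwise minimization shows that this minimum is the left side of (3). □

**Proof of Proposition 1.** Let $P$ attain $e_k$. For large $t$, it is positive and increasing on $[t,\infty)$. By the preceding proof, every profile satisfies
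$$\mathbb E[qP]\ge\gamma\rho P(t)-\frac\omega2e_k\ge\gamma\rho t^k(\delta-o(1)).$$
By Cauchy–Schwarz in the Hermite basis, $\Delta_k\ge\delta\gamma\rho t^k/(2\|P\|_2)$.

It remains to construct the hidden profile. For $k=1$, take $q=\eta$ on $z<t$ and $q=\kappa$ on $z\ge t$.

For $k\ge2$, let $P$ have mean zero, degree at most $k-1$, and $\mathbb E|P|=1$. Its coefficients are bounded in terms of $k$, and the coefficient of $z^{k-1}$ has modulus at most $1/e_{k-1}$. Uniformly in $P$, therefore,
$$\mathbb E[|P|\mathbf 1\{z\ge t\}]\le(1+o(1))\frac{\rho t^{k-1}}{e_{k-1}},\qquad \mathbb E[|P|\mathbf 1\{z<t\}]=1-o(1).$$
Since $\omega\le\omega_k\to0$, we also have $\kappa-c=(1+o(1))\gamma$. The condition $\omega\ge(1+\delta)\omega_{k-1}$ now gives
$$(\kappa-c)\,\big|\mathbb E[P\mathbf 1\{z\ge t\}]\big|\le\frac{\omega}{2+\delta}\,\mathbb E[|P|\mathbf 1\{z<t\}].$$

By the Hahn–Banach theorem, there is a function $\zeta$ with $|\zeta|\le\omega/(2+\delta)$ such that
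$$\mathbb E[\zeta P\mathbf 1\{z<t\}]=-(\kappa-c)\mathbb E[P\mathbf 1\{z\ge t\}]$$
for all mean-zero $P$ of degree at most $k-1$. Take $q=c+\zeta$ on $z<t$ and $q=\kappa$ elsewhere. This profile is $k$-hidden. Since $\omega\le\eta$, it satisfies $\delta\eta/6\le q\le1-\eta$. □

## Appendix B

**Proof of Proposition 2.** The function $\mathcal I$ decreases strictly from 1 to 0 on $[0,1]$. Let $\psi_j$ be the Hermite functions, orthonormal for Lebesgue measure. The functions $P\varphi$ with $\deg P\le k$ are exactly the span of $\psi_0,\dots,\psi_k$.

We use two published facts. First, $|\psi_j|\le\pi^{-1/4}$ (Indritz, 1961). Second, the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives
$$\ln\psi_k(t)=-\int_{\sqrt{2k+1}}^t\sqrt{u^2-2k-1}\,du+O(\ln k)$$
when $t/\sqrt{2k+1}$ stays in a compact subset of $(1,\infty)$. Hence, if $k\sim\theta't^2/2$ with $0<\theta'<1$, then
$$\psi_k(t)=\rho^{\mathcal I(\theta')+o(1)}. \tag{4}$$
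Also, $\int z^2\psi_j^2=j+\frac12$ and Cauchy–Schwarz give $\int|\psi_j|=O(\sqrt{j+1})$.

Suppose $t\ge\sqrt{2k+1}$. The recurrence
$$\psi_{j+1}=\sqrt{2/(j+1)}\,z\psi_j-\sqrt{j/(j+1)}\,\psi_{j-1}$$
shows by induction that $0<\psi_0\le\dots\le\psi_k$ on $[t,\infty)$. On this interval $\psi_k''=(z^2-2k-1)\psi_k\ge0$ and $\psi_k$ tends to zero, so $\psi_k$ decreases. Its zeros are real and lie below $t$, so $(\ln\psi_k)''\le-1$ and $(\ln\psi_k)'\ge-z$ there. It follows that
$$\frac{\psi_k(t)}{t+1}\le\int_t^\infty\psi_k\le2\psi_k(t). \tag{5}$$

*Lower bound on $k^*$.* Take $0<\theta'<\theta$ and $k\sim\theta't^2/2$. If $\deg P\le k$, every coefficient of $P\varphi$ in the basis $\psi_j$ has modulus at most $\mathbb E|P|$. By (4) and (5),
$$\mathbb E[|P|\mathbf 1\{z\ge t\}]\le2(k+1)\psi_k(t)\,\mathbb E|P|=o(\omega)\,\mathbb E|P|.$$
Thus (3) fails for every $P$, and $k^*>k$.

*Upper bound for $\alpha>0$.* Take $\theta<\theta'<1$, an odd $k\sim\theta't^2/2$, and $P=\psi_k/\varphi$. This polynomial is odd, so it has mean zero. The left side of (3) is at least $\gamma\psi_k(t)/(t+1)-O(\omega\sqrt k)$, which is positive by (4).

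*Upper bound for $\alpha=0$.* Take $1<\beta^2<\theta'$, $z_0=\beta t$ with $\beta>0$, and $k\sim\theta't^2/2$. The Hermite generating function gives $\varphi(z-z_0)=\sum_ja_j\psi_j(z)$, where
$$a_j^2=(4\pi)^{-1/2}e^{-z_0^2/2}\frac{(z_0^2/2)^j}{j!}.$$
These are Poisson weights, and $k$ exceeds their mean by a constant factor. Hence $\sum_{j>k}|a_j|\int|\psi_j|\to0$.

Define $P$ by $P\varphi=2\sum_{j\le k,\ j\text{ odd}}a_j\psi_j$. Then $\mathbb EP=0$, and $P\varphi$ is within $o(1)$ of $\varphi(z-z_0)-\varphi(z+z_0)$ in $L^1(\mathbb R)$. Every profile therefore has $\mathbb E[qP]\ge\gamma-o(1)>0$, so $k^*\le k$.

Let $\theta'\to\theta$ in each case, and use $t^2/2\sim\ln(1/\rho)$. □

## Appendix C

**Lemma 2.** *For every admissible $q$ and $0\le s\le1$,*
$$\sum_{j\ge0}s^j\|y_j\|_2^2\le\rho^2e^{2Ls},\qquad \sum_{j\ge1}s^j\|q_j\|_2^2\le\sigma^2e^{2Ls},\qquad \sum_{j=1}^k\|q_j\|_2^2\le B^2,$$
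*where the subscripts denote Hermite components. Moreover, $\mathbb E[qP^2]\le\Lambda\,\mathbb EP^2$ for every polynomial of degree at most $k$.*

**Proof.** If $|g|\le y$, then (2) gives
$$\sum_js^j\|g_j\|_2^2\le\rho^{2/(1+s)}\le\rho^2e^{2Ls}.$$
Taking $s=1/(2L)$ yields $\sum_{j\le k}\|g_j\|_2^2\le e\rho^2(2L)^k$.

The function $q-\eta$ is the sum of such a $g$ and a function bounded by $\omega$. The triangle inequality gives the three displayed bounds. Finally, $q\le\eta+y$, and Hölder's inequality with (2) gives $\mathbb E[yP^2]\le\rho^{1-1/L}(2L)^k\mathbb EP^2$. □

In the next lemma and in Appendices D and E, $s=w\cdot w'$ for independent uniform $w,w'\in\{\pm d^{-1/2}\}^d$. For a power series $F$, let $F^{\ge p}$ be its part of degree at least $p$.

**Lemma 3.** *Let $F$ have nonnegative coefficients and satisfy $F(u)\le Ae^{au}$ on $[0,1]$, where $1\le a\le\sqrt d$. For every integer $p\ge1$, its coefficients of degree at most $p$ sum to at most $eAa^p$, and*
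$$\mathbb EF^{\ge p}(|s|)\le11A(2pa^2/d)^{p/2}.$$

**Proof.** The coefficient sum is at most $a^pF(1/a)\le eAa^p$. Treating $u\le1/a$ and $u\ge1/a$ separately gives $F^{\ge p}(u)\le eA(au)^pe^{au}$.

Since $s$ is an average of $d$ independent signs, $\mathbb Es^{2p}\le(2p/d)^p$ and $\mathbb Ee^{2a|s|}\le2e^{2a^2/d}\le2e^2$. Apply Cauchy–Schwarz and note that $\sqrt2e^2<11$. □

For the profile of Section 3.3, put $\mu_w(x)=q(w\cdot x)-\nu$ and $y_w(x)=\mathbf 1\{w\cdot x\ge t\}$. Let $\alpha_j=\mathbb E[qh_j]$ and $\beta_j=\mathbb E[\mathbf 1\{z\ge t\}h_j]$, and define
$$K(u)=\sum_{j\ge k}\alpha_j^2u^j,\qquad Y(u)=\sum_{j\ge1}\beta_j^2u^j.$$
Then $\langle\mu_w,\mu_{w'}\rangle=K(s)$ and $\langle y_w-\rho,y_{w'}-\rho\rangle=Y(s)$. Using $\mathbb Es=0$, $\mathbb Es^2=1/d$, $Y(1)\le\rho$ and the two lemmas, we obtain
$$\|\mathbb E_wy_w-\rho\|_2^2=\mathbb EY^{\ge2}(s)\le\min\{\rho/d,\ 176\rho^2L^2/d\}. \tag{6}$$

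## Appendix D

**Proof of Proposition 3.** Fix $g$ with $\|g\|_2=1$. Let $\mu_w^+$ be the part of $\mu_w$ of degree at least $\bar k$. Then
$$\mathbb E_w\langle\mu_w^+,g\rangle^D\le\big\|\mathbb E_w(\mu_w^+)^{\otimes D}\big\|=\big(\mathbb E[K^{\ge\bar k}(s)^D]\big)^{1/2}.$$
Apply Lemma 3 to $(K^{\ge\bar k})^D$ with $A=\sigma^{2D}$, $a=2LD$ and $p=\bar kD$. With the norm taken over $w$, this gives
$$\|\langle\mu_w^+,g\rangle\|_D^2\le4\sigma^2(8\bar kL^2D^3/d)^{\bar k/2}.$$

If $k=1$, there is also a linear term $\alpha_1w\cdot v$, where $v=\mathbb E[gx]$ has norm at most one. Lemma 3 gives $\alpha_1^2\le2eL\sigma^2$. By Khintchine's inequality, the squared $L^D$ norm of this term is at most $2eL\sigma^2D/d$.

For large $C$, in every case $\|\langle\mu_w,g\rangle\|_D^2\le1/(2e^2N)$. Markov's inequality gives
$$\mathbb P_w\big[\langle\mu_w,g\rangle^2>1/(2N)\big]\le e^{-D}. \tag{7}$$

Consider the null law, under which $\tilde y$ is Bernoulli with mean $\nu$ and independent of $x$. For a query $\chi$, let $p_0$ be its null mean and $p_w$ its true mean. With $g=\chi(\cdot,1)-\chi(\cdot,0)$,
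$$p_w-p_0=\langle\mu_w,g\rangle,\qquad p_0(1-p_0)\ge\operatorname{Var}_0\chi\ge\nu(1-\nu)\|g\|_2^2.$$
Put $\tau=|p_w-p_0|$. By (7), outside an event of probability $e^{-D}$,
$$\tau^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p_w(1-p_w)+\tau}{2n}.$$
This implies $\tau\le\max\{1/n,\sqrt{p_w(1-p_w)/n}\}$, so $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever that is valid, and $p_w$ otherwise. Fix the learner's randomness, and let $f$ be its output when all answers are null means. The actual output equals $f$ with probability at least $1-Qe^{-D}$. Since $f$ does not depend on $w$, (6) gives
$$\mathbb E_w\mathrm{F1}(f)\le\frac{2\rho\,\mathbb Ef+2\sqrt{\rho\,\mathbb Ef/d}}{\mathbb Ef+\rho}\le\frac{2\rho}{1+\rho}+d^{-1/2}.\qquad\square$$

## Appendix E

**Proof of Proposition 4.**

*Reduction to cumulants.* Condition on all inputs $\mathbf x=(x_0,\dots,x_n)$, which are independent of $w$. Write $p_i=q(w\cdot x_i)$ and $\mu_i=p_i-\nu$. For $S\subseteq\{1,\dots,n\}$, let $u_S(\mathbf x)$ be the joint cumulant, over $w$, of $y_0$ and $(\mu_i)_{i\in S}$. The moment–cumulant relation is
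$$\mathbb E_w\Big[y_0\prod_{i\in S}\mu_i\Big]=\sum_{T\subseteq S}u_T\,\mathbb E_w\prod_{i\in S\setminus T}\mu_i. \tag{8}$$

Define
$$\zeta_i=\frac{\tilde y_i-p_i}{p_i(1-p_i)},\qquad U=\sum_{|T|\le D}u_T\prod_{i\in T}\zeta_i.$$
Given $(\mathbf x,w)$, the $\zeta_i$ are independent and satisfy $\mathbb E\zeta_i=0$, $\mathbb E[\zeta_i(\tilde y_i-\nu)]=1$ and $\mathbb E\zeta_i^2\le2/b$.

By (8), given $\mathbf x$, the variables $U$ and $y_0$ have the same inner product with every $\prod_{i\in S}(\tilde y_i-\nu)$ with $|S|\le D$. Hence $\mathbb E[fy_0]=\mathbb E[fU]$, and it suffices to prove $\mathbb EU^2\le5\rho^2$. Orthogonality gives
$$\mathbb EU^2\le\sum_{r=0}^{\min(D,n)}\binom nr\Big(\frac2b\Big)^r\,\mathbb Eu_{\{1,\dots,r\}}^2. \tag{9}$$
By (6) and $d\ge64L^2$, the term $r=0$ is at most $4\rho^2$.

*Two bounds on cumulant tensors.* Let $r\ge1$. For $\mathbf j=(j_0,\dots,j_r)$, let $\mathcal C_{\mathbf j}$ be the joint cumulant tensor of $w^{\otimes j_0},\dots,w^{\otimes j_r}$, and let $J=\sum_ij_i$. Multilinearity of cumulants and Hermite orthogonality give
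$$\mathbb Eu_{\{1,\dots,r\}}^2=\sum_{j_0\ge1,\ j_1,\dots,j_r\ge k}\beta_{j_0}^2\alpha_{j_1}^2\cdots\alpha_{j_r}^2\,\|\mathcal C_{\mathbf j}\|_F^2. \tag{10}$$

A cumulant of $r+1$ variables is a sum, over partitions $\mathcal P$, of products of moments with coefficients $\pm(|\mathcal P|-1)!$. The absolute values of these coefficients count the ordered partitions whose first block contains 0. They therefore sum to at most $(r+1)^r$. Also, $\|\mathbb Ew^{\otimes p}\|_F^2=\mathbb Es^p\le(\mathbb E|s|^J)^{p/J}$ for $p\le J$. Thus
$$\|\mathcal C_{\mathbf j}\|_F^2\le(r+1)^{2r}\,\mathbb E|s|^J. \tag{11}$$

Each entry of $\mathcal C_{\mathbf j}$ is a cumulant of $r+1$ monomials and has modulus at most $(r+1)^rd^{-J/2}$. The coordinates of $w$ are independent, so the entry vanishes unless the monomials are connected through shared coordinates.

Connected monomials can be ordered so that each one after the first repeats an earlier coordinate. They therefore involve at most $J-r$ distinct coordinates. At most $d^{J-r}J^J$ entries are nonzero, and
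$$\|\mathcal C_{\mathbf j}\|_F^2\le(r+1)^{2r}J^Jd^{-r}. \tag{12}$$

*Summation.* The weights in (10), grouped by $J$, are the coefficients of $YK^r$. By Lemma 2, Lemma 3 applies to this series with $A=\rho^2\sigma^{2r}$ and $a=2L(r+1)\le4LD$.

Use (11) for $J\ge\bar kr$. Terms with $J<\bar kr$ occur only when $k=1$. For them use (12), with $J^J\le(2r)^{2r}$. The two parts of Lemma 3 give
$$\mathbb Eu_{\{1,\dots,r\}}^2\le14\rho^2\sigma^{2r}(r+1)^{2r}\Big(\frac{8\bar kLD^2}{\sqrt d}\Big)^{\bar kr}.$$
Since $\binom nr(r+1)^{2r}\le(4enD)^r$, the $r$th term of (9) is at most
$$14\rho^2\Big(\frac{8e\,nD\sigma^2(8\bar kLD^2)^{\bar k}}{b\,d^{\bar k/2}}\Big)^r\le14\rho^2\,28^{-r}$$
when $n\le bN$ and $C$ is large. The terms with $r\ge1$ therefore sum to at most $\rho^2$. □

## Appendix F

**Proof of Theorems 1(a) and 2(a).** In both settings $B/\Delta=O(1)$, $m=\Omega(1)$ and $R=O(1)$. We show that each step succeeds with probability at least $0.95$, given success of the earlier steps. Within each step, $n$ denotes its sample size.

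*Step 1: estimating the matrix.* Put $T_j=\mathbb E[\tilde yX_j]$ and $M=\sum_{j=1}^kT_jT_j^\top$. Lemma 2 gives $\operatorname{tr}M\le B^2$. The function $\mathbb E[q\mid w\cdot x=z]$ is a profile, so
$$w^\top Mw\ge\sum_{j=1}^k\mathbb E[q\,h_j(w\cdot x)]^2\ge\Delta^2.$$

We use the following inequality of Tropp (2016, Theorem I). If $S_i$ are independent centered $d_1\times d_2$ matrices with sum $W$, then
$$\mathbb E\|W\|^2=O\big(\ln^2(d_1+d_2)\big)\Big(\|\mathbb EWW^\top\|+\|\mathbb EW^\top W\|+\mathbb E\max_i\|S_i\|^2\Big).$$

Fix $j$ and a deterministic matrix $A$ with $d^{j-1}$ columns and at most $d^k$ rows. Let $V=\tilde yAX_j^\top$. Lemma 2 gives $\mathbb E[\tilde y\langle S,H_j\rangle^2]\le\Lambda\|S\|_F^2$ for every tensor $S$. Testing against unit vectors, we obtain
$$\|\mathbb EVV^\top\|\le\Lambda d\|A\|^2,\qquad\|\mathbb EV^\top V\|\le\Lambda\|A\|_F^2.$$
The variable $\|AX_j^\top\|_F^2$ is a sum of squares of degree-$j$ polynomials, with mean at most $d\|A\|_F^2$. By (2) with $p=\ln(en)$, the maximum of $n$ copies has mean at most $e(2\ln(en))^jd\|A\|_F^2$.

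Let $Z=\hat T_j-T_j$ and take $n\ge d/\Lambda$, with $n$ polynomial in $d/\rho$. Tropp's inequality now gives
$$\mathbb E\|AZ^\top\|^2=\tilde O\Big(\frac\Lambda n\big(\|A\|_F^2+d\|A\|^2\big)\Big). \tag{13}$$
Taking $A$ to be the identity gives $\mathbb E\|Z\|^2=\tilde O(\Lambda d^{\bar k-1}/n)$. If $A$ has $d$ rows, the right side of (13) is $\tilde O(\Lambda d\|A\|^2/n)$.

With $Z'=\hat T_j'-T_j$, we have $\hat T_j\hat T_j'^\top-T_jT_j^\top=\hat T_jZ'^\top+ZT_j^\top$. Apply (13) with $A=T_j$, and conditionally with $A=\hat T_j$. The result is
$$\mathbb E\|\hat M-M\|^2=\tilde O\Big(\frac{\Lambda dB^2}n+\frac{\Lambda^2d^{\bar k}}{n^2}\Big).$$
Thus $n=\tilde O(\Lambda d^{\bar k/2}/\Delta^2+d/\Lambda)$ gives $\|\hat M-M\|\le\Delta^2/4$ with probability $0.95$.

*Step 1: finding a correlated direction.* On this event, let $(\hat\lambda_i,u_i)$ be the retained eigenpairs. By Weyl's inequality, each $\hat\lambda_i$ is at most twice the corresponding eigenvalue of $M$. Hence $\sum_i\hat\lambda_i\le2B^2$, and the list has $O(1)$ members.

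Since $w^\top\hat Mw\ge3\Delta^2/4$, we have $\sum_i\hat\lambda_i(u_i\cdot w)^2\ge\Delta^2/4$. Some listed $u$ therefore satisfies $u\cdot w\ge\Delta/(\sqrt8B)\ge m$.

*Step 2.* This step is used only in window $k$. For the vector $u$ just found, let
$$G=\mathbb E[(q-\eta)\mathbf 1\{u\cdot x\ge mt\}x].$$
By Cauchy–Schwarz, the negative samples contribute a vector of norm at most $\omega e^{-m^2t^2/4}$. This is at most $\rho$ for small $\rho$, because $\omega=O(\rho t^k)$.

At least half of the positive samples satisfy $u\cdot x\ge mt$. Their contribution has component at least $\gamma\rho t/2$ along $w$. Its component orthogonal to $w$ has norm at most $\rho\,\mathbb E|z|\le\rho$.

The average $\hat G/n$ has mean squared error at most $2\Lambda d/n$. With $n=O(\Lambda d/\rho^2)$, its error is at most $\rho$ with probability $0.95$. Its angle with $w$ is then at most $3/(\gamma t/2-2)\le\theta_0$.

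In both settings, the list now contains a vector within angle $\theta_0$ of $w$.

*Step 3.* Suppose that a listed $u$ has angle $\theta\in[\theta_1,\theta_0]$ with $w$. Write $w=u\cos\theta+v\sin\theta$, where $v\perp u$ is a unit vector. Choose a grid point $\theta'\in[\theta-\xi,\theta]$. For every $a$ in the corresponding interval $I$,
$$|t-a\cos\theta|\le\frac{\xi(t+1)}{\cos\theta_0}\le\frac\gamma4\sin\theta.$$
Hence, on the slab $u\cdot x\in I$, the sign of $z=v\cdot x$ determines $y$ whenever $|z|>\gamma/4$.

Put $c=(\eta+\kappa)/2$. Let $G$ be the component of $\mathbb E[(\tilde y-c)x\mid u\cdot x\in I]$ orthogonal to $u$. Then $\|G\|\le1$, and
$$G\cdot v\ge\frac\gamma2\mathbb E|z|-\frac32\mathbb E\big[|z|\mathbf 1\{|z|\le\gamma/4\}\big]\ge\frac\gamma3.$$
With $O(Rd/\gamma^2)$ samples in the slab, the estimation error is at most $\gamma/12$, except with probability $1/(40R)$. In that case $\hat g\cdot v\ge\gamma/5$.

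The choice of $\xi$ also gives $\tan\theta-\tan\theta'\le\xi/(\cos\theta\cos\theta_0)\le\frac14\tan\theta$. The new direction has positive inner product with $w$, and the sine of its angle with $w$ is at most
$$\cos\theta\,\Big\|(\tan\theta)v-\frac\gamma5(\tan\theta')\hat g\Big\|\le\sin\theta\sqrt{1-\frac{3\gamma^2}{100}}\le\Big(1-\frac{\gamma^2}{70}\Big)\sin\theta.$$
After $R$ rounds, some listed vector is within angle $\theta_1$ of $w$. Only one estimate per round has to succeed.

Each slab has probability at least
$$\tfrac12\xi\,\varphi(t/\cos\theta_0)=\tfrac12\xi\,\varphi(t)\,e^{-t^2\tan^2\theta_0/2}.$$
This is a positive constant in Theorem 1 and is $\Omega(\rho/t^2)$ in Theorem 2. Thus $\tilde O(d/\rho)$ samples per round put enough points in the relevant slab, except with probability $1/(40R)$. The final list has $O((2+\theta_0/\xi)^R)=\tilde O(1)$ members.

*Step 4.* Suppose that $u$ has angle $\theta$ with $w$. Differentiating the bivariate normal tail in its correlation gives
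$$\mathbb P[f_u\ne y]=\frac1\pi\int_0^\theta e^{-t^2/(1+\cos a)}\,da\le\theta\varphi(t)\le\theta(t+1)\rho.$$
Some listed classifier therefore has error at most $\varepsilon\gamma\rho/4$.

For $\mathcal V(f)=\mathbb E[(\tilde y-c)f]$, condition (1) gives
$$\frac\gamma2\,\mathbb P[f\ne y]\le\mathcal V(y)-\mathcal V(f)\le\mathbb P[f\ne y].$$
Each summand in Step 4 has variance at most $\rho$. By Chebyshev's inequality and a union bound, $\tilde O(1/\rho)$ samples estimate every listed value within $\varepsilon\gamma\rho/8$ with probability $0.95$. The selected $f$ then has error at most $\varepsilon\rho$. Since $\mathbb Ef=\rho$, its F1 score is at least $1-\varepsilon$.

*Total cost.* The sample size is
$$\tilde O\Big(\frac{\Lambda d^{\bar k/2}}{\Delta^2}+\frac{\Lambda d}{\rho^2}+\frac d\rho\Big).$$
For fixed parameters this is $\tilde O(d^{\bar k/2})$. In window $k$ we have $\Lambda=\tilde O(\eta)$, $\Delta=\Omega(\rho)$ and $\eta\ge\rho$, so it is $\tilde O(\eta d^{\bar k/2}/\rho^2)$. All matrices and lists have polynomial size for fixed $k$, so the running time is polynomial. The total failure probability is at most $0.2$. □

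## References

Cui, Y., Jia, M., Lin, T.-Y., Song, Y., & Belongie, S. (2019). Class-balanced loss based on effective number of samples. In *CVPR*.

Damian, A., Lee, J. D., & Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

Damian, A., Pillaud-Vivien, L., Lee, J. D., & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *COLT*.

Deng, L., Yang, B., Kang, Z., Yang, S., & Wu, S. (2021). A noisy label and negative sample robust loss function for DNN-based distant supervised relation extraction. *Neural Networks*, *139*, 358–370.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., & Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. In *NeurIPS*.

Diakonikolas, I., Iakovidis, G., Kane, D. M., & Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv preprint.

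Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., & Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2018). Learning geometric concepts with nasty noise. In *STOC*.

Dudeja, R., & Hsu, D. (2021). Statistical query lower bounds for tensor PCA. *Journal of Machine Learning Research*, *22*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, *64*(2).

Ghosh, A., Kumar, H., & Sastry, P. S. (2017). Robust loss functions under label noise for deep neural networks. In *AAAI*.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, *12*, 981–983.

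Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, *34*(5), 2326–2366.

Mazumdar, A., Mukherjee, P., & Vardhan, H. (2026). Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Schramm, T., & Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, *50*(3), 1833–1858.

Sohn, Y., & Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. In *STOC*.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High dimensional probability VII*. Birkhäuser.

Zhang, Z., & Sabuncu, M. R. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. In *NeurIPS*.
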